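# Maximizing Submodular Functions under Arbitrary Known Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a submodular function $f$ on $n$ elements, accessible through value queries, can be maximized over a known family of feasible sets. This covers SCSK-C, the problem of maximizing $f(S)$ subject to $g(S)\le\theta$ and $|S|\le k$, whenever the cost $g$ is known. The best general approximation factor has been $O(\sqrt n\log n)$. It comes from approximating $f$ everywhere, an approach that cannot improve on $\sqrt{n/\log n}$.

We prove that the true exponent is $1/3$. For every constraint and every monotone submodular $f$, polynomially many queries yield an exactly feasible $O(n^{1/3})$-approximate solution, and the answers certify its quality. For down-closed constraints, $f$ need not be monotone and only feasible sets are queried. A factor $o((n/\log n)^{1/3})$ is impossible, already for SCSK-C. More generally, the query complexity of factor $\alpha$ is $\exp(\tilde\Theta(n/\alpha^3))$, up to polynomial factors. The same exponent governs the maximization of $f-g$.

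## 1 INTRODUCTION

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. All objectives and costs in this paper are non-negative. Given a family $\mathcal F$ of feasible sets, let $OPT=\max_{S\in\mathcal F}f(S)$. An *$\alpha$-approximation* is a set $X\in\mathcal F$ with $f(X)\ge OPT/\alpha$. Constant factors are known for structured families, beginning with the cardinality constraint (Nemhauser et al. [1978]). We ask what can be achieved when $\mathcal F$ has no such structure.

**SCSK-C and DIFF-C.** Padmanabhan et al. [2023] study two problems with a monotone submodular objective $f$ and a submodular cost $g$. In SCSK-C the feasible sets are those with $g(S)\le\theta$ and $|S|\le k$. In DIFF-C one maximizes $h=f-g$ over sets of size at most $k$. They seek solutions that respect the constraints exactly and whose quality can be established from the run of the algorithm. Their guarantees contain a computable additive error, which can be large enough to make the guarantee empty.

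**Known Costs.** The standard $\sqrt{n/\log n}$ lower bound for submodular cost constraints hides a cheap set inside an oracle for $g$ (Svitkina and Fleischer [2011], Iyer and Bilmes [2013]). Often, however, the cost is explicit and the objective is the black box. In the application of Padmanabhan et al., the cost is read off a given network, while the objective is the expected outcome of a random diffusion. That lower bound says nothing about a known cost.

For a known constraint, the general method is to learn $f$ first. Goemans et al. [2009] use polynomially many queries to approximate a monotone $f$ on all sets within $O(\sqrt n\log n)$. Maximizing their approximation over $\mathcal F$ gives the same factor. Polynomially many queries cannot approximate $f$ everywhere within $o(\sqrt{n/\log n})$ (Svitkina and Fleischer [2011]). We know of no published exponent below $1/2$, either for general families or for SCSK-C with a known cost.

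**Our Contributions.** We show that maximizing $f$ under any known constraint is polynomially easier than approximating $f$ everywhere.

**The Exponent for SCSK-C.** Our main result, Theorem 2, gives an $O(n^{1/3})$-approximation with polynomially many queries in expectation. The guarantee holds on every run. For down-closed families it extends to non-monotone $f$, and every queried set is feasible. Together with Theorem 1, it places the query complexity of every factor $\alpha\ge2$ between
$$2^{\Omega(n/\alpha^3)}/n^{O(1)}\qquad\text{and}\qquad n^{O(1)}\alpha^{O(n/\alpha^3)}.$$
For monotone $f$, if infeasible sets may be queried, a single batch of $O(n^2)$ queries achieves the factor $12\lceil n^{1/3}\rceil$ (Theorem 3).

These are bounds on queries. When $g$ is efficiently computable, the main algorithm takes expected polynomial time given an NP oracle that has no access to $f$.

**The Role of $K_g$.** Padmanabhan et al. observe that earlier data-dependent factors involve the NP-hard quantity $K_g$, the largest size of a feasible set. For monotone $g$, we show that an oracle for the weighted version of this problem lowers the budget violation achievable in polynomial time from about $\sqrt n$ to $O(n^{1/3})$, at value nearly $(1-1/e)OPT$ (Theorem 4). No oracle about $g$ alone gives a smaller exponent.

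**DIFF-C via SCSK-C.** For a known cost we find $X$ with $h(X)\ge \Omega(n^{-1/3})f(O)-g(O)$ for every set $O$ of size at most $k$ (Theorem 5). This exponent is also optimal.

**Prior and Related Work.** Computable upper bounds on $OPT$ under cardinality and knapsack constraints are studied by Balkanski et al. [2021], Chakrabarty and Cote [2023] and Zhang et al. [2026]. Bruggmann and Zenklusen [2019] prove a barrier of roughly $\sqrt n$ when $\mathcal F$ is accessible only through linear optimization. Chlamtáč et al. [2023] obtain a cube-root factor for Red-Blue Set Cover, where both functions are explicit coverage functions.

Several ingredients of our proofs are borrowed. The hard functions in Section 2 are the matroid rank functions of Balcan and Harvey [2018], for which we include a short analysis. Generating upper bounds from marginal values goes back to Nemhauser and Wolsey [1981]. Our element weights are those of proportional fairness (Kelly [1997]). Using disjoint sets to handle non-monotonicity appears in Lee et al. [2009]. The main steps of the upper bound are Claim 2 and a procedure that turns it into a certificate using only feasible queries.

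## 2 HARDNESS WITH A KNOWN COST

We allow the budget to be relaxed, which only strengthens the lower bound. Call $X$ a *$(\beta,\sigma)$-solution* of SCSK-C if $f(X)\ge OPT/\beta$ and $g(X)\le\sigma\theta$. Call it a $(\beta,\sigma)$-solution of DIFF-C if $h(X)\ge f(O)/\beta-\sigma g(O)$ whenever $|O|\le k$.

**THEOREM 1.** *Let $a\ge2$ be an integer with $r=\lfloor n/(350a^3)\rfloor\ge1$, and let $\beta\sigma<a$. Consider finding, with probability at least $2/3$, a $(\beta,\sigma)$-solution of SCSK-C or of DIFF-C, for monotone submodular $f$ and $g$.*

*(i) For one fixed and known $g$, this needs at least $2^r/(3a)-1$ queries to $f$.*

*(ii) If one party knows $f$ and another knows $g$, it needs $\Omega(2^r)-O(n)$ bits of communication.*

*Proof.* Put $k=ar$, $\theta=r$, $N=2^r$ and $L=350a^2$. Identify $[k]\times[L]$ with a subset of $V$. Let $C_1,\dots,C_N$ be the graphs of independent uniformly random maps $[k]\to[L]$, and write $C(J)=\bigcup_{j\in J}C_j$. We claim that with positive probability
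$$|C(J)|\ge(k-r/2)|J|\qquad\text{whenever }|J|\le4a.\tag{1}$$

Fix $J$ with $1\le |J|=s\le 4a$ and reveal its $ks$ random points one at a time. Each repeats an earlier point with conditional probability at most $4a/L$. A violation needs at least $u=\lceil rs/2\rceil$ repetitions, so its probability is at most
$$\binom{ks}{u}(4a/L)^u\le(8ea^2/L)^u\le16^{-u}\le4^{-rs}.$$
Since $\sum_{s=1}^{4a}N^s4^{-rs}<1$, we can fix sets satisfying (1).

For $I\subseteq[N]$ define
$$\Psi(T,J)=|T\cup C(J)|-(k-r)|J|,\qquad \rho_I(T)=\min\Big\{k,\ \min_{J\subseteq I,\ |J|\le2a}\Psi(T,J)\Big\}.$$
By (1), $\Psi(T,J)\ge r|J|/2$ when $|J|\le4a$. Hence $\rho_I$ is non-negative, and $\rho_I(T)\le\Psi(T,J)$ holds for all $J\subseteq I$ with $|J|\le4a$. Clearly $\rho_I$ is monotone.

To check submodularity, take $T_1,T_2$. If either has value $k$, the inequality follows from monotonicity and $\rho_I\le k$. Otherwise let $J_1,J_2$ attain their values. Then
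$$\begin{aligned}\rho_I(T_1)+\rho_I(T_2)&\ge\Psi(T_1\cup T_2,J_1\cup J_2)+\Psi(T_1\cap T_2,J_1\cap J_2)\\&\ge\rho_I(T_1\cup T_2)+\rho_I(T_1\cap T_2).\end{aligned}$$

If $j\in I$, then $\rho_I(C_j)\le\Psi(C_j,\{j\})=r$. If $j\notin I$, then $\rho_I(C_j)=k$. Indeed $\Psi(C_j,\emptyset)=k$, and for nonempty $J\subseteq I$ with $|J|\le 2a$, applying (1) to $J\cup\{j\}$ gives $\Psi(C_j,J)\ge k+r(|J|-1)/2$.

If $f(C_j)=k$ and $g(C_j)\le r$ for some $j$, then every $(\beta,\sigma)$-solution $X$ of either problem has $f(X)>g(X)$, because $k/\beta>\sigma r$.

For (i), let $g=\rho_{[N]}$ and $f=\rho_{[N]\setminus\{j\}}$ with $j$ uniformly random. For a fixed $T$, at most $2a$ values of $j$ give $f(T)\ne g(T)$, since $j$ must belong to a minimizing $J$ for $g(T)$. Fix the coins of a $q$-query algorithm and answer its queries according to $g$. For all but $2a(q+1)$ values of $j$, these answers are correct and the output has $f(X)=g(X)$. Thus $2a(q+1)/N\ge2/3$.

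For (ii), give the parties sets $I,I'\subseteq[N]$, and let $f=\rho_{[N]\setminus I}$ and $g=\rho_{I'}$. If $I\cap I'=\emptyset$, then $f\le g$ everywhere. Otherwise every solution has $f(X)>g(X)$, which can be checked with $O(n)$ more bits. The protocol therefore decides set disjointness on $[N]$. This requires $\Omega(N)$ bits, even with shared randomness (Kalyanasundaram and Schnitger [1992]). □

## 3 ALGORITHM FOR SCSK-C

In this section $\mathcal F$ is any nonempty down-closed family, and $f$ is submodular but not necessarily monotone. For monotone $f$ this covers every family, and hence SCSK-C with any known $g$: run the algorithm on the subsets of feasible sets, then enlarge its output to a feasible set.

Write
$$f(Q|A)=f(A\cup Q)-f(A),\qquad \Delta(Q|A)=\max_{P\subseteq Q}f(P|A),\qquad f^*(S)=\max_{T\subseteq S}f(T).$$
We use the deterministic algorithm DOUBLE-GREEDY of Buchbinder et al. [2015]. Given $S$, it makes $O(n)$ queries, all to subsets of $S$, and returns $T\subseteq S$ with $f(T)\ge f^*(S)/3$.

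Fix an integer $1\le t\le n$; the polynomial-query case is $t=1$. Put
$$m=\lceil(n/t)^{1/3}\rceil,\qquad B=2n/m,$$
so that $B/t\le2m^2$. Delete the elements that lie in no feasible set. From now on we only use $1\le|V|\le n$.

**Blocks.** The algorithm maintains a distribution $\mu$ on feasible sets such that $x_v=\Pr_{D\sim\mu}[v\in D]$ is positive for every $v$. Give $v$ the weight $w_v=1/x_v$, and call $S$ *typical* if $w(S)=\sum_{v\in S}w_v\le2n$. We decompose a typical set $S$ as follows, making all choices by a fixed rule.

1. Start with $R=S$ and scan the support of $\mu$. Whenever a set $D$ has $w(R\cap D)>B$, *peel* it, replacing $R$ by $R\setminus D$. Fewer than $m$ sets are peeled. The remainder $R(S)$ satisfies $w(R(S)\cap D)\le B$ for every $D$ in the support.
2. Call $v\in R(S)$ *heavy* if $w_v>B/t$. There are fewer than $mt$ heavy elements. Split them into at most $m$ *heavy blocks* $Q$ of size at most $t$, each with coefficient $\lambda_Q=1$.
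3. For each $D$ in the support, list the non-heavy elements of $R(S)\cap D$ by non-increasing weight. Cut the list into consecutive blocks of size $t$, the last possibly shorter. Such a block gets coefficient $\lambda_Q=\mu(D)\omega(Q)$, where $\omega(Q)=\max_{v\in Q}w_v$.

Let $\mathcal Q(S)$ be the list of all these blocks, with repetitions. In step 3 the first block has $\omega\le B/t$. Each later block has $\omega$ at most $1/t$ times the weight of its predecessor. Therefore
$$\sum_{Q\text{ cut from }D}\omega(Q)\le2B/t\le4m^2.\tag{2}$$
Using this and $\sum_{D\ni v}\mu(D)w_v=1$, we get
$$\sum_{Q\ni v}\lambda_Q\ge1\ \text{ for all }v\in R(S),\qquad\sum_{Q\in\mathcal Q(S)}\lambda_Q\le5m^2.\tag{3}$$

**Prices.** The algorithm also maintains a threshold $\tau$, and we call $S$ *low* if $f^*(S)\le\tau$.

A *random union* is the union of $m$ independent samples from $\mu$. A *pair* is $(A,A')=(U,\,U'\setminus U)$, where $U,U'$ are independent random unions. A *pool* consists of $2n$ independent pairs. Each pair has its own price $p(Q)$ for every set $Q$ of size at most $t$. In a new pool all prices equal $2t\tau$.

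A set $S$ is *accepted* if it is typical and some pair in the pool has
$$\sum_{Q\in\mathcal Q(S)}\lambda_Q\,p(Q)\le25m\tau.$$
For a pair and a block $Q$ of $S$, define
$$p_S(Q)=\Delta(Q\setminus A\,|\,A\cap S)+\Delta(Q\setminus A\,|\,A'\cap S).$$
Computing it takes $O(2^t)$ queries to subsets of $S$. The pair *suits* $S$ if $\sum_{Q\in\mathcal Q(S)}\lambda_Q\,p_S(Q)\le20m\tau$.

Finally, to *mix $S$ into $\mu$* is to multiply $\mu$ by $n/(n+1)$ and add mass $1/(n+1)$ on $S$.

**Algorithm 1** Certified Maximization

```
X = a set of largest value among ∅ and the singletons
if f(X) = 0 then return X
NEW STAGE: τ = 6 f(X); μ = uniform on the singletons; draw a new pool
while some feasible set S is not accepted do
    T = DOUBLE-GREEDY(S)
    if f(T) > 2 f(X) then
        X = T; go to NEW STAGE
    else if S is not typical then
        mix S into μ; draw a new pool
    else if some pair suits S then
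        for that pair, set p(Q) = min{p(Q), p_S(Q)} for all blocks Q of S
    else
        draw a new pool
end while
return X
```

**THEOREM 2.** *Let $f$ be non-negative and submodular, and let $\mathcal F$ be down-closed. Algorithm 1 queries only feasible sets and makes $n^{O(1)}(2en/t)^t$ queries in expectation. Its output $X$ is feasible and always satisfies*
$$f(X)\ge\frac{OPT}{174\,\lceil(n/t)^{1/3}\rceil}.$$

*Proof.* We begin with three standard facts.

**CLAIM 1.** *(a) $f^*(S\cup T)\le f^*(S)+f^*(T)$.*

*(b) $\Delta(Q|A)$ is non-negative, non-decreasing in $Q$ and non-increasing in $A$.*

*(c) If coefficients $\lambda_Q\ge0$ satisfy $\sum_{Q\ni v}\lambda_Q\ge1$ for all $v\in T$, then $f(T|A)\le\sum_Q\lambda_Q\Delta(Q\cap T|A)$.*

For (a), every $Z\subseteq S\cup T$ has $f(Z)\le f(Z\cap S)+f(Z\cap T)$, by submodularity and non-negativity.

In (b) only the last assertion needs proof. If $A\subseteq A_1$, then $f(P|A_1)=f(P\setminus A_1|A_1)\le f(P\setminus A_1|A)$.

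For (c), order $T$, and let $z_v$ be the marginal value of $v$ with respect to $A$ and the earlier elements of $T$. Then $z(T)=f(T|A)$, and submodularity gives $z(P)\le f(P|A)$ for $P\subseteq T$. With $T^+=\{v\in T:z_v>0\}$,
$$z(T)\le\sum_Q\lambda_Q\,z(Q\cap T^+)\le\sum_Q\lambda_Q\Delta(Q\cap T|A).$$

The next claim says that, after conditioning on a random union, the blocks of $S$ have little value in total.

**CLAIM 2.** *Let $S$ be typical, let $Y\subseteq S$ be fixed, and let $U$ be a random union. Then*
$$\mathbb E\sum_{Q\in\mathcal Q(S)}\lambda_Q\,\Delta(Q\cap Y\,|\,U\cap Y)\le5m\,f^*(S).$$

Each heavy block contributes at most $f^*(S)$, and there are at most $m$ of them. Let $\Phi(U)$ be the contribution of the other blocks.

Write $U_i=D_1\cup\dots\cup D_i$, where $U=U_m$. Choose $P_i\subseteq(D_i\cap Y)\setminus U_{i-1}$ attaining $\Delta(D_i\cap Y|U_{i-1}\cap Y)$. Since $P_1\cup\dots\cup P_{i-1}\subseteq U_{i-1}\cap Y$, submodularity gives
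$$\sum_{i=1}^m\Delta(D_i\cap Y\,|\,U_{i-1}\cap Y)\le\sum_{i=1}^mf(P_i\,|\,P_1\cup\dots\cup P_{i-1})\le f^*(S).\tag{4}$$
A block cut from $D$ is contained in $D$. By Claim 1(b) and (2), for each $i$,
$$\Phi(U)\le\Phi(U_{i-1})\le4m^2\sum_D\mu(D)\,\Delta(D\cap Y\,|\,U_{i-1}\cap Y).$$
The sample $D_i$ has law $\mu$ and is independent of $U_{i-1}$, so
$$\mathbb E\,\Phi(U)\le4m^2\,\mathbb E\,\Delta(D_i\cap Y\,|\,U_{i-1}\cap Y).$$
Summing over $i$ and using (4) gives $m\,\mathbb E\,\Phi(U)\le4m^2f^*(S)$. This proves Claim 2.

**CLAIM 3.** *At all times, every accepted set $S$ has $f^*(S)\le29m\tau$.*

Singletons are low by the choice of $X$. If an iteration does not start a new stage, its set $S$ is low, because $f^*(S)\le3f(T)\le6f(X)=\tau$. Hence every set in the support of $\mu$ is low. By Claim 1(a), every pair has $f^*(A)\le m\tau$ and $f^*(A')\le m\tau$.

The prices of a pair always satisfy
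$$p(Q)\ge\Delta(Q\setminus A\,|\,A)+\Delta(Q\setminus A\,|\,A').\tag{5}$$
Initially this holds because each term is at most $\Delta(Q|\emptyset)\le f^*(Q)\le t\tau$. It is preserved because, by Claim 1(b), every value $p_S(Q)$ is at least the right side.

Now let $S$ be accepted through $(A,A')$, and let $Z\subseteq R(S)\setminus A$. As $A$ and $A'$ are disjoint, $(Z\cup A)\cap(Z\cup A')=Z$. Submodularity and non-negativity, followed by Claim 1, (3) and (5), give
$$f(Z)\le f(Z\cup A)+f(Z\cup A')\le2m\tau+\sum_{Q\in\mathcal Q(S)}\lambda_Q\,p(Q)\le27m\tau.$$
Thus $f^*(R(S)\setminus A)\le27m\tau$. The rest of $S$ is covered by $A$ and fewer than $m$ peeled sets. By Claim 1(a) these add at most $2m\tau$, which proves Claim 3.

If the algorithm returns in its second line, then $OPT=0$ by Claim 1(a). Otherwise all feasible sets are accepted when it stops, so $OPT\le29m\tau=174m\,f(X)$. The output and all queries are subsets of feasible sets, and hence feasible. It remains to count iterations.

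*Stages.* Each new stage more than doubles $f(X)$, and the initial value is at least $OPT/n$. There are at most $1+\log_2n$ stages.

*Mixing steps.* Within a stage, the potential $\sum_v\ln x_v$ starts at $-n\ln n$ or higher and never exceeds $0$. Mixing in a set with $w(S)>2n$ increases it by
$$-|V|\ln\Big(1+\frac1n\Big)+\sum_{v\in S}\ln\Big(1+\frac{w_v}n\Big)\ge-1+\ln\Big(1+\frac{w(S)}n\Big)>\ln3-1>\frac1{11}.$$
A stage therefore has at most $11n\ln n$ mixing steps. In particular, the support of $\mu$ has size $O(n\log n)$.

*Pools.* Fix $\mu$, $\tau$ and a low typical set $S$, and draw a pair $(U,U'\setminus U)$. Apply Claim 2 to $U$ with $Y=S$. Then condition on $U$ and apply it to $U'$ with $Y=S\setminus U$. Together these give
$$\mathbb E\sum_{Q\in\mathcal Q(S)}\lambda_Q\,p_S(Q)\le10m\tau.$$
By Markov's inequality the pair suits $S$ with probability at least $1/2$. So, with probability at least $1-2^n2^{-2n}\ge1/2$, a new pool contains a suitable pair for every low typical set simultaneously. The last branch of the algorithm never discards such a pool, however the sets $S$ are chosen. The expected number of pools drawn for each $\mu$ and $\tau$ is thus at most $2$.

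*Price updates.* An update lowers $\sum_{Q\in\mathcal Q(S)}\lambda_Qp(Q)$ from more than $25m\tau$ to at most $20m\tau$. By (3), some price falls by more than $\tau/m$. Prices never increase and lie in $[0,2t\tau]$. A pool has at most $2n(en/t)^t$ prices, so it undergoes at most $4ntm(en/t)^t$ updates.

The expected number of iterations is therefore $n^{O(1)}(en/t)^t$. Each makes at most $n^{O(1)}2^t$ queries. □

### 3.1 THE CERTIFICATE: COMPUTATION, INTERPRETATION AND TIGHTNESS

**Computation.** Let $t=1$. Whether a given set is accepted can be decided in polynomial time from $\mu$, $\tau$ and the prices, with no queries. The only expensive step is finding a feasible set that is not accepted. If $g$ is computable in polynomial time, this is an NP search problem that does not involve the oracle for $f$.

For general families some such step is unavoidable unless P equals NP. The case $f(S)=|S|$ already includes maximum independent set, which is NP-hard to approximate within $n^{1-\epsilon}$ (Zuckerman [2007]).

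**Interpretation.** Claim 3 applies to every non-negative submodular function that agrees with the observed answers. Those answers are therefore a proof that $OPT\le174m\,f(X)$. Randomness affects only how long it takes to find the proof.

This is consistent with the $\sqrt{n/\log n}$ barrier for approximating $f$ everywhere. That barrier comes from a hidden set of unusually small value, whereas a maximizer only has to exclude sets of unusually large value.

**Tightness.** For $\alpha\ge174$, take $t=\lceil n/\lfloor\alpha/174\rfloor^3\rceil$. Theorem 2 gives an $\alpha$-approximation with $n^{O(1)}\alpha^{O(n/\alpha^3)}$ expected queries. For $2\le\alpha<174$, exhaustive search meets the same bound.

Theorem 1(i) with $a=\lfloor\alpha\rfloor+1$ gives the lower bound $2^{\Omega(n/\alpha^3)}/n^{O(1)}$. It applies to expected query counts too, by stopping an algorithm at three times its expectation. With polynomially many queries, the optimal factor thus lies between $\Omega((n/\log n)^{1/3})$ and $O(n^{1/3})$.

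### 3.2 EXTENSIONS

From here on $f$ is monotone, $t=1$ and $m=\lceil n^{1/3}\rceil$.

We can prepare $\mu$ without querying $f$. Start from the uniform distribution on singletons, and mix in feasible sets that are not typical until none remains. As shown above, this takes at most $11n\ln n$ steps. Blocks are now singletons, so Claims 1(b) and 2 together with (3) give, for every feasible $S$,
$$\mathbb E\sum_{v\in R(S)}f(v|U)\le5m\,f(S).\tag{6}$$
This inequality holds for every monotone submodular function. We first use it to remove adaptivity.

**THEOREM 3.** *For monotone submodular $f$ and any known family, one batch of $O(n^2)$ queries yields a $12m$-approximation with probability at least $1-2^{-n}$.*

*Proof.* Draw $2n$ random unions. Query each union $U$, all sets $U\cup\{v\}$, and all sets in the support of $\mu$. Let $\tau$ be the largest value on the support, and define
$$\hat f(S)=\frac1{10m}\min_U\sum_{v\in R(S)}f(v|U).$$
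By (6), Markov's inequality and a union bound, with probability at least $1-2^{-n}$ we have $\hat f(S)\le f(S)$ for all feasible $S$.

In the other direction, the peeled sets contribute at most $m\tau$ to $f(S)$, and $f(R(S))\le f(U)+\sum_{v\in R(S)}f(v|U)$. Hence
$$f(S)\le10m\,\hat f(S)+2m\tau.$$
Return a feasible maximizer of $\hat f$ if its estimate is at least $\tau$, and the best set in the support otherwise. The output has value at least $\max\{\tau,\max_{S\in\mathcal F}\hat f(S)\}\ge OPT/(12m)$. □

We next apply (6) to the cost. A *weighted $K_g$ oracle* takes non-negative weights and returns a set of maximum weight subject to $g(S)\le\theta$ and $|S|\le k$. With unit weights it computes $K_g$.

**THEOREM 4.** *Let $f$ and $g$ be monotone submodular, $\theta>0$ and $0<\epsilon<1/2$. Given value oracles and a weighted $K_g$ oracle, one can find in time polynomial in $n$ and $1/\epsilon$ a set $X$ with $|X|\le k$ and $g(X)\le30m\theta/\epsilon$. With probability at least $1-2^{-n}$ it satisfies $f(X)\ge(1-1/e-3\epsilon)OPT$.*

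*Proof.* The oracle lets us prepare $\mu$ in polynomial time. Let $O$ be an optimal set, and assume $OPT>0$. Draw a random union $U$ and put $c_v=g(v|U)$. By (6) applied to $g$, with probability at least $1/2$,
$$c(R(O))\le10m\theta.\tag{7}$$
Guess $y$ with $(1-\epsilon)OPT\le y\le OPT$. The best singleton determines $OPT$ within a factor $n$, so $O(\epsilon^{-1}\log n)$ guesses suffice.

Start with $X=\emptyset$. While $|X|<k$ and $\delta:=y-f(X)>y/e$, put $\gamma=(1-2\epsilon)\delta/k$ and take one of the following steps. Stop if neither is available.

* Add an element $v$ with $f(v|X)\ge\max\{\gamma,\ \epsilon\delta c_v/(10m\theta)\}$.
* For each $D$ in the support of $\mu$, build $G_D$ by scanning $D$ and keeping each element whose marginal value with respect to $X$ and the kept elements is at least $\gamma$. If some $D$ has $f(G_D|X)\ge\epsilon\delta/m$, add $G_D$ in scan order, stopping if $|X|$ reaches $k$.

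*Cost.* A step increases $g(X\cup U)$ by at most $c_v\le\theta$ in the first case, and by at most $g(D)\le\theta$ in the second. Since $\delta>y/e$, each step before the last costs at most $10em\theta/(\epsilon y)$ times its gain in $f$. These gains sum to at most $y$. So, for every $U$ and $y$,
$$g(X)\le g(U)+10em\theta/\epsilon+\theta\le30m\theta/\epsilon.$$

*Value.* Assume (7) and a correct guess. Suppose the loop condition holds but no step is available. Then
$$\sum_{v\in R(O)}f(v|X)\le\gamma|R(O)|+\epsilon\delta.$$
Let $O_D$ be the part of $O$ removed when $D$ was peeled. Every element of $D$ has marginal value below $\gamma$ with respect to $X\cup G_D$, so
$$f(O_D|X)\le f(G_D|X)+\gamma|O_D|\le\epsilon\delta/m+\gamma|O_D|.$$
Fewer than $m$ sets were peeled. Summing gives $\delta\le f(O|X)<\gamma k+2\epsilon\delta=\delta$, a contradiction.

The loop therefore ends with $y-f(X)\le y/e$ or with $|X|=k$. In the latter case each added element gained at least $(1-2\epsilon)/k$ times the current gap $y-f(X)$. In both cases
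$$y-f(X)\le e^{-1+2\epsilon}y\le(1/e+2\epsilon)y,$$
which gives the stated value. Run all guesses for $n$ independent unions and return the best set. □

With value oracles alone, Iyer and Bilmes [2013] obtain value $(1-1/e)OPT$ for SCSK with budget violation $O(\sqrt n\log n)$, and the exponent $1/2$ is necessary there.

Theorem 1(ii) shows that stronger oracles cannot take the violation in Theorem 4 down to $o((n/\log n)^{1/3})$. This holds for all oracles that depend on just one of $f$ and $g$ and give answers of polynomial length. Two parties can simulate such an algorithm with shared randomness, each announcing the answers about its own function.

## 4 FROM SCSK-C TO DIFF-C

Like Padmanabhan et al. [2023], we reduce DIFF-C to SCSK-C by trying several budgets. We tie the budgets to the values of $f$, so that their number does not depend on the range of $g$. Let $\mathcal A(f,g,k,\theta)$ be Algorithm 1 with $t=1$, applied to SCSK-C, and let $\alpha=174\lceil n^{1/3}\rceil$.

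**Algorithm 2** Algorithm for DIFF-C

```
X = ∅
for each v in V and j = 0, ..., ⌊log₂ k⌋ do
    y = 2^j f({v});  S = A(f, g, k, y/(2α))
    if h(S) > h(X) then X = S
end for
return X
```

**THEOREM 5.** *Let $f$ be monotone submodular, and let $g$ be any known non-negative function with $g(\emptyset)=0$. Algorithm 2 makes polynomially many queries in expectation. It returns $X$ with $|X|\le k$ such that, for every $O$ with $|O|\le k$,*
$$f(X)-g(X)\ge\frac{f(O)}{4\alpha}-g(O).$$

*Proof.* The query bound follows from Theorem 2. Since $h(X)\ge h(\emptyset)=f(\emptyset)\ge0$, we may assume that $O\ne\emptyset$ and $g(O)<f(O)/(4\alpha)$.

Let $v$ be the most valuable element of $O$. Then $f(\{v\})\le f(O)\le kf(\{v\})$, so some iteration has $y\le f(O)<2y$. In that iteration $O$ is feasible, because $g(O)<y/(2\alpha)$. The set $S$ found there satisfies
$$h(S)\ge\frac{f(O)}\alpha-\frac y{2\alpha}\ge\frac{f(O)}{2\alpha}.\qquad\square$$

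By Theorem 1(i), the factor $4\alpha$ cannot be replaced by $o((n/\log n)^{1/3})$, even when $g$ is monotone and submodular.

## 5 CONCLUSIONS

When the constraint is known and the submodular objective is a black box, the optimal approximation exponent is $1/3$. It is attained with exact feasibility and with a certificate, and submodular cost constraints are already as hard in this respect as arbitrary ones. We have not closed the factor $(\log n)^{1/3}$ between our upper and lower bounds. It also remains to determine which explicit costs allow the search in Algorithm 1 to be carried out, at least approximately, in polynomial time.

## References

Maria-Florina Balcan and Nicholas J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing*, 47(3), 2018.

Eric Balkanski, Sharon Qian, and Yaron Singer. Instance specific approximations for submodular maximization. In *ICML*, 2021.

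Simon Bruggmann and Rico Zenklusen. Submodular maximization through the lens of linear programming. *Mathematics of Operations Research*, 44(4), 2019.

Niv Buchbinder, Moran Feldman, Joseph Naor, and Roy Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing*, 44(5), 2015.

Deeparnab Chakrabarty and Luc Cote. A primal-dual analysis of monotone submodular maximization. *arXiv:2311.07808*, 2023.

Eden Chlamtáč, Yury Makarychev, and Ali Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. In *APPROX*, 2023.

Michel X. Goemans, Nicholas J. A. Harvey, Satoru Iwata, and Vahab Mirrokni. Approximating submodular functions everywhere. In *SODA*, 2009.

Rishabh Iyer and Jeff Bilmes. Submodular optimization with submodular cover and submodular knapsack constraints. In *NIPS*, 2013.

Bala Kalyanasundaram and Georg Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4), 1992.

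Frank Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 8(1), 1997.

Jon Lee, Vahab Mirrokni, Viswanath Nagarajan, and Maxim Sviridenko. Non-monotone submodular maximization under matroid and knapsack constraints. In *STOC*, 2009.

George L. Nemhauser and Laurence A. Wolsey. Maximizing submodular set functions: Formulations and analysis of algorithms. In *Studies on Graphs and Discrete Programming*. North-Holland, 1981.

George L. Nemhauser, Laurence A. Wolsey, and Marshall L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

Madhavan R. Padmanabhan, Yanhui Zhu, Samik Basu, and A. Pavan. Maximizing submodular functions under submodular constraints. In *UAI*, 2023.

Zoya Svitkina and Lisa Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

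Lejian Zhang, Xueyan Tang, and Jing Tang. Data-dependent evaluations for budgeted submodular maximization. *arXiv:2607.05759*, 2026.

David Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3, 2007.
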